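\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample--Memory Curve of Finite-State Uniformity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniformity testing is a standard problem for studying how memory limits statistical inference. Berg, Ordentlich and Shayevitz (2022) studied it for time-invariant machines with $S$ states, and left open how the required number of samples depends on $S$. We determine this trade-off. For alphabet size $n$ and distance $\eps$, the optimal number of samples is
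\[
\Theta\!\left(\frac{n^3}{S^2\eps^4}\right)
\]
as $S$ ranges from the smallest feasible order, $n+\sqrt n/\eps$, up to order $n/\eps$. No logarithmic factors are hidden. Beyond this range $O(n/\eps^2)$ samples suffice, which is within a factor $O(\log S)$ of a known lower bound. Our lower bound holds for randomized machines. It bounds the curvature of the acceptance probability by making the gradient of the log state density vanish on a random set of states. The matching tester is deterministic.
\end{abstract}

\section{Introduction}
Uniformity testing is one of the basic problems of distribution testing. Given independent samples from a distribution on $n$ symbols, a tester must decide whether the distribution is uniform or $\eps$-far from uniform. With unrestricted memory this takes $\Theta(\sqrt n/\eps^2)$ samples \citep{paninski,vv}. \citet{bos22} asked what happens when the tester is a time-invariant machine with $S$ states. They showed that $\Omega(n+1/\eps)$ states are necessary, and built a machine with $O(n\log n/\eps)$ states that converges after $n^2e^{O(1/\eps)}$ samples. They left the optimal trade-off between states and samples open. Their later survey calls this trade-off the \emph{sample--memory curve}, and reports no nontrivial problem for which it is completely known \citep{survey}.

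Streaming lower bounds do not answer the question. They decay polynomially in the number of bits \citep{dgkr,lilyu}, so they barely distinguish $n$ states from $n/\eps$ states. In this paper we show that the two can differ by a factor $\eps^{-2}$ in sample complexity. Between the smallest feasible memory and $n/\eps$ states, the optimal number of samples $T$ satisfies
\[
S^2\,T\asymp n^3/\eps^4 .
\]
Thus, up to an absolute constant, $j$ additional bits of memory divide the sample complexity by $4^j$.

We make three contributions. \textbf{1.} The lower bound $S^2T=\Omega(n^3/\eps^4)$ for all randomized machines. \textbf{2.} A family of deterministic machines that attains it throughout this range. The largest has $O(n/\eps)$ states and needs $O(n/\eps^2)$ samples, improving both resources of the machine of \citet{bos22}. \textbf{3.} The left endpoint of the curve, $\Theta(n+\sqrt n/\eps)$ states, which follows from the same two arguments, and consequences for identity testing and entropy estimation.

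Section \ref{sec:background} defines the model and states the main theorem, and Section \ref{sec:related} reviews earlier work. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:upper} constructs the tester. The supporting lemmas are proved in the appendix.

\section{Background and Motivation}\label{sec:background}
\textbf{Notation:} we write $[n]=\{1,\dots,n\}$, $u$ for the uniform distribution on $[n]$, and $x_+=\max\{x,0\}$. A distribution $p$ is \emph{$\eps$-far} if $\TV(p,u)=\frac12\|p-u\|_1>\eps$. Measures on states are row vectors and functions on states are column vectors. All implicit constants are absolute.

An \emph{$S$-state machine} consists of a set $V$ of at most $S$ states, an initial state $s_0$, stochastic matrices $Q_1,\dots,Q_n$ on $V$, and a decision function $a:V\to\{0,1\}$. It starts at $M_0=s_0$. When the $t$-th sample is $i$, it draws $M_t$ from $Q_i(M_{t-1},\cdot)$. It is \emph{deterministic} if all entries of the $Q_i$ are $0$ or $1$. The machine \emph{tests uniformity with $T\ge1$ samples} if, for every $t\ge T$,
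\begin{equation}\label{eq:tester}
\Prob_u\big(a(M_t)=1\big)\ge\tfrac23,
\qquad
\Prob_p\big(a(M_t)=1\big)\le\tfrac13\quad\text{for every $\eps$-far }p .
\end{equation}
Let $T^*(S)$ be the least $T$ achieved by an $S$-state machine, or $\infty$ if there is none. This is the sample--memory curve of \citet[Section 2.3]{survey} at error level $1/3$. They require correctness at all $t\ge T$ so that the machine cannot be tailored to an exactly known horizon.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and $0<\eps\le1/12$, with $S_0=n+\sqrt n/\eps$.
\begin{enumerate}
\item[(a)] For every $S$, \ $T^*(S)\ge c\,\dfrac{n^3}{S^2\eps^4}$.
\item[(b)] If $S\ge CS_0$, then $T^*(S)\le C\left(\dfrac{n^3}{S^2\eps^4}+\dfrac{n}{\eps^2}\right)$, and a deterministic machine achieves this bound.
\item[(c)] If $S<cS_0$, then $T^*(S)=\infty$.
\end{enumerate}
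\end{theorem}

Parts (a) and (b) match up to a constant factor whenever $CS_0\le S=O(n/\eps)$. For larger $S$ we can compare with \citet[Theorem 23]{dgkr}, which states that a one-pass tester with $B$ bits, $T$ samples and error $1/3$ has $BT=\Omega(n/\eps^2)$. Hence (b) is optimal within a factor $O(\log S)$ for every $S\ge CS_0$. Table \ref{tab:curve} lists some points of the curve.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
 & States & Samples\\
\midrule
\citet{bos22} & $O(n\log n/\eps)$ & $n^2e^{O(1/\eps)}$\\
\citet{dgkr} & any $S$ & $\Omega\big(n/(\eps^2\log S)\big)$\\
\midrule
Theorem \ref{thm:main}, least memory when $\eps\ge n^{-1/2}$ & $\Theta(n)$ & $\Theta(n/\eps^4)$\\
Theorem \ref{thm:main}, least memory when $\eps\le n^{-1/2}$ & $\Theta(\sqrt n/\eps)$ & $\Theta(n^2/\eps^2)$\\
Theorem \ref{thm:main}, end of the inverse-square range & $\Theta(n/\eps)$ & $\Theta(n/\eps^2)$\\
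\bottomrule
\end{tabular}
\caption{Earlier bounds and three points of the sample--memory curve.}\label{tab:curve}
\end{table}

A heuristic explains the rate. Suppose that a machine gives each symbol a counter with $L=S/n$ states. The counter needs about $nL^2$ samples to cross its range. The sign of the symbol's deviation is unknown, so the useful bias of a crossing is of second order, about $(L\eps)^2$. Detecting this bias takes $(L\eps)^{-4}$ crossings, or $n/(L^2\eps^4)$ samples.

An arbitrary machine has no such counters, and the two usual ways of finding hard alternatives fail. The Paninski mixture can be detected with $O(1/\eps)$ states \citep{bos22}, so it does not force the machine to divide its memory among the symbols. Alternatively, one can solve for an alternative that leaves the whole stationary distribution unchanged, as \citet{bos22} do. This imposes $S$ linear equations on $n$ unknowns, and gives nothing once $S>n$. We impose equations on only about $n/8$ randomly chosen states, and show that every other state then has sensitivity $O(S/n)$ in expectation.

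\section{Related Work}\label{sec:related}
We first discuss inference with limited memory, and then the Markov chain techniques that our proofs use.

\subsection{Testing with Limited Memory}
The time-invariant model goes back to \citet{hc}, who found the optimal asymptotic error for two simple hypotheses. \citet{lr} studied the estimation of a coin's bias in this model, and \citet{entropy} studied entropy estimation. The closest work to ours is \citet{bos22}. From it we take dimension counting as a source of hard alternatives, and the idea of first checking one symbol and then comparing all other symbols with it. Their machine decides each comparison separately. Ours pools the evidence of many short, inconclusive comparisons. Abandoning a coin as soon as its random walk turns unfavorable is an idea also found in \citet{ck}.

A second line of work counts bits rather than states. Besides the lower bound quoted above, \citet{dgkr} give a tester with $O(n\log n/(B\eps^4))$ samples for a range of memory sizes $B$. \citet{cy} give a randomized tester with $\widetilde O(n/(\eps^2\sqrt B))$ samples, and \citet{lilyu} extend the lower bound to several passes. These results describe the gain from storing many words. The inverse-square law of Theorem \ref{thm:main} occurs between $\log_2n-O(1)$ and $\log_2(n/\eps)+O(1)$ bits, below the resolution of that line of work.

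\subsection{Sensitivity of Markov Chains}
Derivative formulas for stationary distributions are classical \citep{schweitzer}. \citet{ocinneide} showed that a small relative perturbation of the transition probabilities changes each stationary probability by a relative amount at most $O(S)$ times larger. The gradient of the log stationary density satisfies a recursion along the time-reversed chain \citep{morimura}, and \citet{katdare} give this recursion for discounted densities. We use the discounted recursion, stopped on a random set of states. That a random set meets every long path early is a standard device in graph algorithms \citep{uy}. We also use the total variance bound for discounted value functions, as in \citet{azar}. All the facts we need from this literature are proved below.

\section{Lower Bound from Anchored Density Gradients}\label{sec:lower}
In this section we show that the acceptance probability of a tester must be strongly curved in many directions at some input. We then bound this curvature in terms of the numbers of states and samples.

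\subsection{Discounted Acceptance Probability}
Let $m=\lfloor n/2\rfloor$, so that $m\ge n/3$. For $z\in Z=[-\frac12,\frac12]^m$ define
\[
p_z(2j-1)=\frac{1+z_j}{n},\qquad p_z(2j)=\frac{1-z_j}{n}\qquad (j\in[m]),
\]
and set $p_z(n)=1/n$ if $n$ is odd. Then $\TV(p_z,u)=\|z\|_1/n$. Fix an $S$-state machine. Its transition matrix under $p_z$ is $P=\sum_ip_z(i)Q_i$. Every $p_z$ has full support, so the set of reachable states does not depend on $z$. We delete all other states.

The matrix $P$ is affine in $z$, with derivative
\[
D_v=\frac1n\sum_{j=1}^m v_j\,(Q_{2j-1}-Q_{2j})
\]
in the direction $v\in\R^m$. Since $p_z(i)\ge1/(2n)$,
\begin{equation}\label{eq:D}
\sum_yD_v(x,y)=0,\qquad |D_v(x,y)|\le2\|v\|_\infty P(x,y).
\end{equation}
For a discount $\gamma\in(0,1)$, define the state density, the value function and the acceptance probability by
\[
d=(1-\gamma)\,\delta_{s_0}(I-\gamma P)^{-1},\qquad
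h=(1-\gamma)(I-\gamma P)^{-1}a,\qquad
J(z)=da=h(s_0).
\]
Thus $d$ is the law of $M_\tau$, where $\tau$ is an independent time with $\Prob(\tau\ge t)=\gamma^t$. All three quantities are smooth in $z$. We have $d>0$, $0\le h\le1$, and
\begin{equation}\label{eq:flow}
d=(1-\gamma)\delta_{s_0}+\gamma\,dP,\qquad h=(1-\gamma)a+\gamma Ph .
\end{equation}
For each state $x$, define $b_x\in\R^m$ by
\begin{equation}\label{eq:b}
\ip{b_x}{v}=\frac{\gamma}{1-\gamma}\,d(x)\,(D_vh)(x).
\end{equation}
This vector measures how the samples read in state $x$ affect the decision.

\begin{lemma}\label{lem:deriv}
For every $z\in Z$ and $v\in\R^m$,
\[
\partial_vJ=\sum_x\ip{b_x}{v},\qquad
\partial_v^2J=2\sum_x\big(\partial_v\log d(x)\big)\,\ip{b_x}{v}.
\]
\end{lemma}
The proof is in Appendix \ref{app:deriv}. We bound the two factors of the second derivative separately. The vectors $b_x$ are limited both by the memory and by the running time.

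\begin{lemma}\label{lem:budget}
For every $z\in Z$, we have $\|b_x\|_1\le4$ for each state $x$, and
\[
\sum_x\|b_x\|_2\le\frac{1}{\sqrt{(1-\gamma)n}} .
\]
\end{lemma}
The proof is in Appendix \ref{app:budget}. The second bound holds because the value function along a trajectory has bounded total variance.

\subsection{Anchoring the Log Density Gradient}
The remaining factor $\partial_v\log d(x)$ can have order $S\|v\|_\infty$. It is much smaller if we restrict to directions in which the density does not move on a random set $K$ of states. We call these states \emph{anchors}.

\begin{lemma}\label{lem:anchor}
Fix $z\in Z$. For every $K\subseteq V$ there are vectors $g_x^K\in\R^m$, $x\in V$, with $g_x^K=0$ for $x\in K$, such that the following hold.
\begin{enumerate}
\item[(i)] If $\partial_vd(y)=0$ for all $y\in K$, then $\partial_v\log d(x)=\ip{g_x^K}{v}$ for all $x\in V$.
\item[(ii)] If $K$ contains each state independently with probability $\rho\in(0,1]$, then $\E\|g_x^K\|_1\le4/\rho$ for every $x$.
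\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:anchor}. It bounds $\|g_x^K\|_1$ by the expected number of \emph{distinct} states that the time-reversed chain visits before it meets an anchor. Repeated visits cost nothing, so the bound involves neither $\gamma$ nor any mixing time.

\begin{proposition}\label{prop:curv}
Let $0<\eps\le1/12$. Suppose that $J(0)\ge3/5$, and that $J(z)\le2/5$ for all $z\in Z$ with $\|z\|_1>\eps n$. Then $S>n/12$ and
\begin{equation}\label{eq:master}
\min\left\{4S,\ \frac1{\sqrt{(1-\gamma)n}}\right\}\ \ge\ \frac{n}{7\cdot10^4\,\eps^2S}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\lambda=1/(360\,m\eps^2)$, and let $z^*$ maximize $J(z)+\lambda\|z\|_2^2$ over the cube $[-6\eps,6\eps]^m\subseteq Z$. On this cube $\lambda\|z\|_2^2\le1/10$, so $J(z^*)\ge J(0)-1/10\ge1/2$. The hypothesis then gives $\|z^*\|_1\le\eps n$. At most $n/6\le m/2$ coordinates of $z^*$ can therefore equal $\pm6\eps$. Let $F$ be the set of remaining coordinates, so that $|F|\ge m/2$. The second-order condition at a maximum gives
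\begin{equation}\label{eq:concave}
\partial_v^2J(z^*)\le-2\lambda\|v\|_2^2\qquad\text{for all $v$ supported on $F$.}
\end{equation}

All quantities below are evaluated at $z^*$. For $K\subseteq V$, let $W$ be the space of vectors $v$ supported on $F$ with $\partial_vd(y)=0$ for all $y\in K$. These conditions are linear in $v$, so $\dim W\ge m/2-|K|$. By Lemmas \ref{lem:deriv} and \ref{lem:anchor}(i),
\[
\partial_v^2J=2\sum_x\ip{g_x^K}{v}\ip{b_x}{v}\qquad(v\in W).
\]
Sum \eqref{eq:concave} over an orthonormal basis of $W$. With $\Pi$ the orthogonal projection onto $W$, this yields
\begin{equation}\label{eq:trace}
\lambda\Big(\frac m2-|K|\Big)\le\lambda\dim W\le-\sum_x\ip{\Pi g_x^K}{\Pi b_x}\le\sum_x\|g_x^K\|_1\,\|b_x\|_2 .
\end{equation}
If $S\le m/4$, then for $K=V$ the left side is positive and the right side is zero. Hence $S>m/4\ge n/12$.

Now let $K$ contain each state independently with probability $\rho=m/(4S)$. Then $\E|K|\le m/4$, and neither $z^*$ nor $b_x$ depends on $K$. Taking expectations in \eqref{eq:trace} and using Lemma \ref{lem:anchor}(ii), we get $\lambda m/4\le(4/\rho)\sum_x\|b_x\|_2$. Therefore
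\[
\sum_x\|b_x\|_2\ge\frac{\lambda m\rho}{16}=\frac{m}{23040\,\eps^2S}\ge\frac{n}{7\cdot10^4\,\eps^2S}.
\]
By Lemma \ref{lem:budget}, this sum is at most the minimum in \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (c)]
Suppose that an $S$-state machine tests uniformity with $T$ samples, and take $\gamma=1-1/(10T)$. Then $\Prob(\tau<T)=1-\gamma^T\le1/10$. By \eqref{eq:tester}, $J(0)\ge\frac9{10}\cdot\frac23=\frac35$, and $J(z)\le\frac1{10}+\frac9{10}\cdot\frac13=\frac25$ whenever $p_z$ is $\eps$-far. Proposition \ref{prop:curv} now gives
\[
T\ge\frac{n^3}{5\cdot10^{10}\,S^2\eps^4},\qquad S>\frac n{12},\qquad S\ge\frac{\sqrt n}{530\,\eps}.
\]
The first inequality is (a), and the other two imply (c).
\end{proof}

\section{Deterministic Random Walk Tester}\label{sec:upper}
In this section we construct the matching machine. We first allow fair coins and remove them at the end.

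A \emph{routine} is a finite directed graph with a start node and some exits. Every node other than an exit either reads a sample or tosses a fair coin, and branches deterministically on the result. The \emph{size} of a routine is its number of nodes. Its \emph{cost} is its expected number of steps when the samples are uniform. A routine calls another by including a private copy of it, so no return address is stored. A \emph{comparator} is a routine with two exits, $+$ and $-$. If it terminates almost surely under $p$, its \emph{bias} is $\beta=\Prob_p(+)-\Prob_p(-)$.

Fix an integer $L\ge3$. A \emph{trial} of a comparator first chooses one of its two exits at random to mean ``up''. It then runs a walk on $\{0,\dots,L\}$ from position $1$, with one call to the comparator per step. The trial succeeds if the walk reaches $L$ before $0$. Let $w(\beta)$ be its success probability, and let $\psi(x)=x^2/(1+x)$.

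\begin{lemma}\label{lem:trial}
We have $w(0)=1/L$, and $Lw(\beta)\ge1+\psi(L|\beta|)/108$ for every $\beta\in[-1,1]$.
\end{lemma}
The proof is in Appendix \ref{app:trial}. A bias of either sign increases the success probability. Moreover, $\psi$ is convex, so the guaranteed gain from a few large biases is at least that from many small ones with the same total. One value of $L$ therefore handles all alternatives, and no logarithmic factor is lost.

Algorithm \ref{alg:walk} accumulates these gains in a second, slower walk. Each position of that walk uses only its own block of comparators. The number of states then depends on the sum of the numbers of positions and comparators, rather than on their product.

\begin{algorithm}[htb]
\caption{$\mathrm{Walk}(C_1,\dots,C_q;L,\eta)$}\label{alg:walk}
\begin{algorithmic}[1]
\STATE Set $k=\lceil4\cdot10^5/(L\eta)^2\rceil$ and $\ell=\lceil q/k\rceil$.
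\STATE Repeat the list $C_1,\dots,C_q$ cyclically to length $k\ell$, and cut it into blocks $\mathcal B_1,\dots,\mathcal B_k$ of length $\ell$.
\STATE $j\leftarrow40k$
\WHILE{$0<j<800k$}
\STATE Toss a fair coin.
\IF{$j\le40k$ or $j>41k$}
\STATE Set $j\leftarrow j+1$ on heads and $j\leftarrow j-1$ on tails.
\ELSIF{the coin shows heads}
\STATE Run a trial of a uniformly random entry of $\mathcal B_{j-40k}$. If it succeeds, set $j\leftarrow j+1$.
\ELSE
\STATE With probability $1/L$, set $j\leftarrow j-1$.
\ENDIF
\ENDWHILE
\STATE \textbf{Return} \emph{pass} if $j=0$ and \emph{fail} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
Let $C_1,\dots,C_q$ be comparators of size at most $\sigma$ and cost at most $\kappa$, all unbiased under $u$. Let $L\ge3$ and $0<\eta\le1/L$. Then Algorithm \ref{alg:walk} is a routine of
\[
\text{size }\ O\!\left(\sigma\Big(qL+\frac1{L\eta^2}\Big)\right)
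\qquad\text{and cost }\ O\!\left(\frac{\kappa+\log(2q)}{L^2\eta^4}\right).
\]
Under $u$ it passes with probability $19/20$. If under $p$ the comparators terminate almost surely and their biases satisfy $\frac1q\sum_i|\beta_i|\ge\eta$, then it passes with probability at most $1/20$.
\end{lemma}
The proof is in Appendix \ref{app:walk}. The tester uses this routine twice. It first compares $p(1)$ with $1/n$, and then compares every other probability with $p(1)$.

\begin{proposition}\label{prop:upper}
Let $n\ge2$ and $0<\eps\le1/12$. For every integer $L$ with $\max\{3,1/(\eps\sqrt n)\}\le L\le4/\eps$, there is a deterministic machine with $O(nL)$ states that tests uniformity with $O\big(n/(L^2\eps^4)\big)$ samples.
\end{proposition}
The proof is in Appendix \ref{app:upper}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $AnL$ bound the number of states in Proposition \ref{prop:upper}, where $A$ is an absolute constant. Put $L=\min\{\lfloor4/\eps\rfloor,\lfloor S/(An)\rfloor\}$. If $S\ge4AS_0$, this $L$ is admissible, and the machine has at most $S$ states. Since $L\ge\frac12\min\{4/\eps,S/(An)\}$, it needs $O\big(n/\eps^2+n^3/(S^2\eps^4)\big)$ samples.
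\end{proof}

The bounds transfer to three related problems, as we verify in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:more}
Let $n\ge2$ and $0<\eps\le1/12$.
\begin{enumerate}
\item[(i)] The bound of Theorem \ref{thm:main}(b) holds, with randomized machines and a larger constant, for testing identity to any known distribution on $[n]$.
\item[(ii)] Let $0<\alpha\le1/144$. Suppose that an $S$-state machine estimates the entropy of every $p$ within $\alpha$ nats, with probability at least $2/3$, at each time $t\ge T$. Then $S^2T=\Omega(n^3/\alpha^2)$.
\item[(iii)] If \eqref{eq:tester} is required only of the limiting time averages, as in \citet{bos22}, the least number of states is still $\Theta(n+\sqrt n/\eps)$, for both deterministic and randomized machines.
\end{enumerate}
\end{corollary}

\section{Conclusion and Future Work}
We determined the sample--memory curve of uniformity testing up to constant factors, from the least feasible order of memory up to $n/\eps$ states. In this range the sample complexity falls as the inverse square of the number of states, and randomization saves only constant factors. For larger $S$, our upper bound is tight only within a factor $O(\log S)$. We also fixed the error probability at $1/3$, and our lower bound does not cover machines that need to be correct only at one known time. The dependence on the confidence level, the known-horizon model, and the corresponding curve for closeness testing are natural next questions.

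\section{Appendix}

\subsection{Proof of Lemma \ref{lem:deriv}}\label{app:deriv}
\begin{proof}
Write primes for derivatives in the direction $v$. Since $P$ is affine in $z$, differentiating the first equation of \eqref{eq:flow} gives
\begin{equation}\label{eq:dprime}
d'=\gamma\,dD_v+\gamma\,d'P,\qquad d''=2\gamma\,d'D_v+\gamma\,d''P .
\end{equation}
Solve these equations for $d'$ and $d''$, and use $(I-\gamma P)^{-1}a=h/(1-\gamma)$. We obtain
\[
J'=d'a=\frac\gamma{1-\gamma}\,dD_vh,\qquad J''=d''a=\frac{2\gamma}{1-\gamma}\,d'D_vh .
\]
The claims follow from \eqref{eq:b} and $d'(x)=d(x)\,\partial_v\log d(x)$.
\end{proof}

\subsection{An Auxiliary Inequality}
The next lemma is used for both Lemma \ref{lem:budget} and Lemma \ref{lem:anchor}. For $K\subseteq V$, let $U=V\setminus K$, let $P_U$ be the restriction of $P$ to $U\times U$, and let $G_K=(I-\gamma P_U)^{-1}$. Thus $G_K(x,y)$ is the expected discounted number of visits to $y$, starting from $x$, before the chain enters $K$.

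\begin{lemma}\label{lem:super}
Let $f:V\to[0,\infty)$ vanish on $K$ and satisfy $\gamma Pf\le f$ on $U$. Then, for every $x\in U$,
\[
|\gamma(D_vf)(x)|\le4\|v\|_\infty\,\frac{f(x)}{G_K(x,x)} .
\]
\end{lemma}
\begin{proof}
Add an absorbing state $\dagger$ with $f(\dagger)=0$. Let $\widetilde P$ be the chain that follows $P$ with probability $\gamma$ and otherwise moves to $\dagger$. Let $\phi(y)$ be the probability that this chain, started at $y$, visits $x$ before $K\cup\{\dagger\}$. In particular $\phi(x)=1$, and $\phi=0$ on $K\cup\{\dagger\}$. Starting from $x$, the number of visits to $x$ before $K\cup\{\dagger\}$ is geometric, so
\[
\frac1{G_K(x,x)}=\sum_y\widetilde P(x,y)\big(1-\phi(y)\big).
\]
The values of $f$ along the chain stopped at $K\cup\{\dagger\}$ form a nonnegative supermartingale. Optional stopping gives $f(y)\ge\phi(y)f(x)$ for every $y$. Hence
\[
\sum_y\widetilde P(x,y)\big(f(x)-f(y)\big)_+\le\frac{f(x)}{G_K(x,x)} .
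\]
Since $\sum_y\widetilde P(x,y)(f(y)-f(x))\le0$, the same bound holds with $(f(y)-f(x))_+$ in the sum. Adding the two bounds and dropping the term $y=\dagger$, we get
\[
\gamma\sum_{y\in V}P(x,y)\,|f(y)-f(x)|\le\frac{2f(x)}{G_K(x,x)} .
\]
By the first part of \eqref{eq:D}, $(D_vf)(x)=\sum_yD_v(x,y)(f(y)-f(x))$. The second part of \eqref{eq:D} now gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:budget}}\label{app:budget}
\begin{proof}
\textbf{Bound for one state.} By \eqref{eq:flow}, $\gamma Ph\le h$. We may therefore apply Lemma \ref{lem:super} with $K=\emptyset$ and $f=h$. Since $d(x)/(1-\gamma)=G_\emptyset(s_0,x)\le G_\emptyset(x,x)$, it gives
\[
|\ip{b_x}{v}|\le4\|v\|_\infty h(x)\le4\|v\|_\infty
\]
for every $v$. Thus $\|b_x\|_1\le4$.

\textbf{Bound for the sum.} Let $\nu=P(h^2)-(Ph)^2$, with squares taken entrywise. Jensen's inequality gives $\sum_ip_z(i)(Q_ih-Ph)^2\le\nu$. As $p_z(i)\ge1/(2n)$,
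\[
\sum_{j=1}^m(Q_{2j-1}h-Q_{2j}h)^2\le2\sum_{i=1}^n(Q_ih-Ph)^2\le4n\,\nu .
\]
By \eqref{eq:b}, it follows that
\begin{equation}\label{eq:bnorm}
\|b_x\|_2^2\le\frac{4\gamma^2}{(1-\gamma)^2n}\,d(x)^2\,\nu(x).
\end{equation}
Convexity of the square and \eqref{eq:flow} give $h^2\le(1-\gamma)a+\gamma(Ph)^2$. Also $\gamma\,dP=d-(1-\gamma)\delta_{s_0}$. Therefore
\[
\gamma\sum_xd(x)\nu(x)\le\gamma\,dP(h^2)-d(h^2)+(1-\gamma)\,da
=(1-\gamma)(J-J^2)\le\frac{1-\gamma}4 .
\]
Combining this with \eqref{eq:bnorm}, the Cauchy--Schwarz inequality and $\sum_xd(x)=1$, we conclude that
\[
\Big(\sum_x\|b_x\|_2\Big)^2\le\sum_x\frac{\|b_x\|_2^2}{d(x)}\le\frac1{(1-\gamma)n}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}
\begin{proof}
Let $U=V\setminus K$, and set $g_y^K=0$ for $y\in K$. For $y\in U$, let $f_y=G_K(\cdot,y)$, extended by zero on $K$, and define $g_y^K$ by
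\begin{equation}\label{eq:g}
\ip{g_y^K}{v}=\frac1{d(y)}\sum_{x\in V}d(x)\,\gamma(D_vf_y)(x)\qquad\text{for all }v\in\R^m .
\end{equation}

\textbf{Part (i).} Suppose that $d'=\partial_vd$ vanishes on $K$. Restricting the first equation of \eqref{eq:dprime} to $U$ gives $d'_U=\gamma(dD_v)_U+\gamma\,d'_UP_U$. Hence $d'_U=\gamma(dD_v)_U\,G_K$, which says that $d'(y)=d(y)\ip{g_y^K}{v}$ for $y\in U$. For $y\in K$ both sides are zero.

\textbf{Part (ii).} Fix $y\in U$ and an arbitrary $v$ with $\|v\|_\infty\le1$. We split the sum in \eqref{eq:g} into the terms with $x\in K$ and those with $x\in U$.

Restricting the first equation of \eqref{eq:flow} to $U$ and solving it gives
\[
d(y)=(1-\gamma)f_y(s_0)+\sum_{x\in K}d(x)\,\gamma(Pf_y)(x).
\]
By \eqref{eq:D}, $|D_vf_y|\le2Pf_y$. The terms with $x\in K$ therefore contribute at most $2$ in absolute value to \eqref{eq:g}.

On $U$ we have $f_y-\gamma Pf_y=\mathbf 1_{\{y\}}\ge0$, so Lemma \ref{lem:super} applies to the other terms. Maximizing over $v$, we obtain
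\begin{equation}\label{eq:gnorm}
\|g_y^K\|_1\le2+4\sum_{x\in U}\frac{d(x)\,G_K(x,y)}{d(y)\,G_K(x,x)} .
\end{equation}

To interpret this sum, define the time-reversed chain by $P^*(y,x)=\gamma\,d(x)P(x,y)/d(y)$. Its rows sum to at most one by \eqref{eq:flow}, and the chain is killed with the remaining probability. It does not depend on $K$. Reversing each path shows that its Green function on $U$ is
\[
G_K^*(y,x)=\frac{d(x)\,G_K(x,y)}{d(y)} .
\]
The summand in \eqref{eq:gnorm} thus equals $G_K^*(y,x)/G_K^*(x,x)$. This is the probability that the reversed chain started at $y$ visits $x$ before entering $K$. Let $N$ be the number of distinct states that it visits before it enters $K$ or is killed, with $N=0$ if $y\in K$. We have shown that, for every $y\in V$,
\[
\|g_y^K\|_1\le2+4\,\E[N\mid K].
\]
Now draw the whole reversed path first, and draw $K$ independently. The event $N\ge j$ requires the first $j$ distinct states of the path to lie outside $K$, so it has probability at most $(1-\rho)^j$. Hence $\E N\le1/\rho-1$, and $\E\|g_y^K\|_1\le4/\rho$.
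\end{proof}

\subsection{Proof of Lemma \ref{lem:trial}}\label{app:trial}
\begin{proof}
By symmetry we may assume $\beta\ge0$. Let $r=(1-\beta)/(1+\beta)$, $s=1-r$ and $\Sigma=\sum_{j=0}^{L-1}r^j$, with $0^0=1$. Note that $s\ge\beta$. By the gambler's ruin formula, the two choices of ``up'' succeed with probabilities $1/\Sigma$ and $r^{L-1}/\Sigma$. Thus $w(\beta)=(1+r^{L-1})/(2\Sigma)$, which equals $1/L$ at $\beta=0$, and
\[
Lw(\beta)-1=\frac1{2\Sigma}\sum_{j=0}^{L-1}(1-r^j)(1-r^{L-1-j}).
\]
Since $(1-s)^j\le1/(1+js)$, we have $1-r^j\ge js/(1+Ls)$ for $0\le j\le L$. Also $\Sigma\le\min\{L,1/s\}\le2L/(1+Ls)$, and $\sum_{j=0}^{L-1}j(L-1-j)=L(L-1)(L-2)/6$. Hence
\[
Lw(\beta)-1\ge\frac{(L-1)(L-2)\,s^2}{24\,(1+Ls)}\ge\frac{\psi(Ls)}{108}\ge\frac{\psi(L\beta)}{108}.
\]
Here we used $(L-1)(L-2)\ge2L^2/9$ for $L\ge3$, and that $\psi$ is increasing on $[0,\infty)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:walk}}\label{app:walk}
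\begin{proof}
\textbf{Random choices.} To choose uniformly among $\ell$ options, toss $\lceil\log_2\ell\rceil$ bits, read them as an integer, and restart if it is at least $\ell$. This has size $O(\ell)$ and cost $O(\log(2\ell))$.

To produce an event of probability $1/L$, draw an integer $Y$ with $\lceil\log_2L\rceil$ bits, most significant bit first. Declare success if $Y=0$, declare failure if $0<Y<L$, and restart otherwise. Stop tossing as soon as the prefix determines which case holds. At each depth at most two prefixes are undecided, and a restart has probability less than $1/2$. This routine therefore has size $O(\log L)$ and cost $O(1)$. The construction works for any integer $L\ge2$.

\textbf{Size and cost.} Call the positions $40k+1,\dots,41k$ \emph{active}. Every other position needs one node. An active position needs the two routines above and $2\ell(L-1)$ comparator copies, one for each entry of its block, each choice of ``up'', and each interior point of the trial. Since $k\ell\le q+k$ and $k=O((L\eta)^{-2})$, the total size is $O(\sigma(q+k)L)$, as claimed.

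Under $u$, an iteration at an active position moves left and right with probability $1/(2L)$ each. The successive values of $j$ therefore form a symmetric walk. It makes $O(k^2)$ moves in expectation, and reaches $800k$ before $0$ with probability $40k/(800k)=1/20$. A move takes at most $L$ iterations in expectation, and a trial makes $L-1$ comparator calls in expectation. Each iteration and each call uses fresh randomness, so these expectations multiply. The cost is $O\big(k^2L\,(L\kappa+\log(2\ell))\big)$, which gives the stated bound.

\textbf{Biased comparators.} At position $40k+j$, the odds of a right move against a left move are
\[
\omega_j=\frac1\ell\sum_{C_i\in\mathcal B_j}Lw(\beta_i)\ge1\qquad(j\in[k]),
\]
where entries are counted with multiplicity. Each comparator occurs at least $\lfloor k\ell/q\rfloor\ge k\ell/(2q)$ times in the blocks. The function $\psi$ is convex and increasing, and $L\eta\le1$. Lemma \ref{lem:trial} and Jensen's inequality therefore give
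\[
\prod_{j=1}^k\omega_j\ \ge\ \sum_{j=1}^k(\omega_j-1)\ \ge\ \frac{k}{216}\cdot\frac1q\sum_{i=1}^q\psi(L|\beta_i|)\ \ge\ \frac{k\,\psi(L\eta)}{216}\ \ge\ \frac{k(L\eta)^2}{432}\ \ge\ 800 .
\]
For $0\le j<800k$, let $R_j$ be the reciprocal of the product of the odds at positions $1,\dots,j$. Then $R_j=1$ for $j\le40k$, $R_j\le1$ for all $j$, and $R_j\le1/800$ for $j\ge41k$. The absorption formula for birth and death chains yields
\[
\Prob_p(\text{pass})=\frac{\sum_{j=40k}^{800k-1}R_j}{\sum_{j=0}^{800k-1}R_j}\le\frac{k+800k/800}{40k}=\frac1{20}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
\begin{proof}
\textbf{Comparators.} The comparator $C_1$ repeats the following step. It tosses a fair coin. On heads it reads a sample, and exits with $+$ if the sample is $1$. On tails it exits with $-$ with probability $1/n$, using the routine of Appendix \ref{app:walk}. It terminates almost surely under every $p$, and has size $O(\log n)$, cost $O(n)$ and bias
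\[
\beta_1=\frac{np(1)-1}{np(1)+1}.
\]
For $2\le i\le n$, the comparator $C_i$ reads samples until it sees $1$ or $i$, and exits with $+$ or $-$ respectively. It has size $O(1)$ and cost $O(n)$. If $p(1)>0$, it terminates almost surely and has bias
\[
\beta_i=\frac{p(1)-p(i)}{p(1)+p(i)} .
\]
All these comparators are unbiased under $u$.

\textbf{The machine.} The first stage is $\mathrm{Walk}(C_1;\lfloor4/\eps\rfloor,\eps/4)$. If it passes, we run the second stage, $\mathrm{Walk}(C_2,\dots,C_n;L,\eps/4)$. If that also passes, the machine enters an absorbing state with $a=1$. A failure leads to another absorbing state. All states except the accepting one have $a=0$.

By Lemma \ref{lem:walk}, the total size is
\[
O\!\left(\frac{\log n}{\eps}+nL+\frac1{L\eps^2}\right)=O(nL),
\]
because $L\ge1/(\eps\sqrt n)$. The total cost is $O\big(n/\eps^2+n/(L^2\eps^4)\big)=O\big(n/(L^2\eps^4)\big)$, because $L\le4/\eps$.

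We remove the coins by the method of \citet{vn}. Let $H=\{1,\dots,\lfloor n/2\rfloor\}$. Replace each coin node by three nodes that read pairs of samples until exactly one member of a pair lies in $H$. The outcome is heads if it is the first member. If $0<p(H)<1$, the outcomes are fair and independent of one another and of the samples read elsewhere. Under $u$ we have $u(H)\in[1/3,1/2]$, so a toss takes at most $9/2$ samples in expectation. The result is a deterministic machine with $O(nL)$ states.

\textbf{Case 1. $p=u$.} Both stages pass with probability at least $9/10$. Let $T$ be ten times the expected absorption time, rounded up, so that $T=O(n/(L^2\eps^4))$. By Markov's inequality, at every $t\ge T$ the machine is in the accepting state with probability at least $4/5$.

\textbf{Case 2. $p$ is $\eps$-far.} We show that the machine ever accepts with probability at most $1/20$. If $p(H)\in\{0,1\}$, it never completes its first toss and so never accepts. Otherwise the tosses are fair. If $np(1)<1-\eps/2$, then $|\beta_1|\ge\eps/4$, and the first stage passes with probability at most $1/20$.

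It remains to consider $np(1)\ge1-\eps/2$. For every $i\in[n]$,
\[
\Big(1-\frac{p(i)}{p(1)}\Big)_+\ \ge\ \Big(1-\frac{np(i)}{1-\eps/2}\Big)_+\ \ge\ \Big(1-\frac\eps2-np(i)\Big)_+\ \ge\ \big(1-np(i)\big)_+-\frac\eps2 .
\]
The left side is zero for $i=1$, and is at most $2|\beta_i|$ for $i\ge2$. Since $\sum_i(1-np(i))_+=n\,\TV(p,u)>n\eps$, summing over $i$ gives $\sum_{i\ge2}|\beta_i|\ge n\eps/4$. By Lemma \ref{lem:walk}, the second stage passes with probability at most $1/20$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:more}}\label{app:cor}
\begin{proof}
\textbf{Part (i).} \citet{goldreich} shows that for every distribution $p_0$ on $[n]$ there is a randomized map from $[n]$ to $[6n]$ with two properties. It sends $p_0$ to the uniform distribution. It also sends every distribution that is $\eps$-far from $p_0$ to one that is $\eps/3$-far from uniform. The map acts on each sample separately, so it can be absorbed into the matrices $Q_i$ without adding states. Apply Theorem \ref{thm:main}(b) with parameters $6n$ and $\eps/4$.

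\textbf{Part (ii).} Take $\eps=\sqrt\alpha$. By Pinsker's inequality, an $\eps$-far distribution has entropy less than $\ln n-2\alpha$. Accepting in the states whose estimate is at least $\ln n-\alpha$ therefore tests uniformity with $T$ samples. Apply Theorem \ref{thm:main}(a).

\textbf{Part (iii).} A machine that satisfies \eqref{eq:tester} also satisfies its time-averaged version, so the upper bound follows from Theorem \ref{thm:main}(b). For the lower bound, fix a machine that is correct in the time-averaged sense. As $\gamma\to1$, $J(z)$ converges for each $z\in Z$ to the limiting average acceptance probability, since Ces\`aro convergence implies Abel convergence. Lemmas \ref{lem:deriv} and \ref{lem:budget} give $\|\nabla J\|_1\le4S$ for every $\gamma$, so the convergence is uniform on the compact set $Z$. The hypothesis of Proposition \ref{prop:curv} thus holds for $\gamma$ close enough to $1$. It gives $S>n/12$ and $S\ge\sqrt n/(530\,\eps)$.
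\end{proof}

\end{document}
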